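# A SHORT PROOF THAT THE PROJECTED GRADIENTS CONVERGE TO ZERO

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main convergence theorem of Calamai and Moré for the gradient projection method on a closed convex set. The theorem states that the projected gradients tend to zero if the objective is bounded below, its gradient is uniformly continuous, and the steps are bounded and satisfy a generalized Armijo rule. We derive it from an estimate for a single iteration, which bounds the projected gradient at the new iterate in terms of the distance moved. The proof uses only the inequality that characterizes a projection, the Cauchy–Schwarz inequality, and the mean value theorem. It needs no subsequences, no argument by contradiction, and no monotonicity lemma for the projection path.

*Key words:* Gradient projection method, projected gradients, Armijo rule, modulus of continuity, convergence theory.

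## 1. Introduction

We are concerned with the problem

$$\min\{f(x): x\in\Omega\}, \tag{1.1}$$

where $\Omega\subset R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is continuously differentiable on $\Omega$. These assumptions hold throughout. Norms, gradients and projections all refer to one fixed inner product $(\cdot,\cdot)$. With $P$ denoting the projection into $\Omega$, the gradient projection method of Goldstein (1964) and Levitin and Polyak (1966) starts at $x_0\in\Omega$ and sets

$$x_{k+1}=P(x_k-\alpha_k\nabla f(x_k)),\qquad \alpha_k>0. \tag{1.2}$$

Bertsekas (1976) introduced an Armijo search for $\alpha_k$, and Calamai and Moré (1987) studied a more general rule that we recall in Section 2. Their main result, Theorem 3.2, concerns the projection $\nabla_\Omega f(x)$ of $-\nabla f(x)$ into the tangent cone at $x$. It asserts that $\nabla_\Omega f(x_k)\to0$ under this rule if the steps are bounded, $f$ is bounded below on $\Omega$, and $\nabla f$ is uniformly continuous on $\Omega$. The iterates need not have a limit point, and the steps may tend to zero.

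Most of the original proof is spent on showing that $\|x_{k+1}-x_k\|/\alpha_k\to0$. This is done by contradiction along a subsequence, with the help of two monotonicity properties of the projection path, one of them due to Gafni and Bertsekas (1984). A second limiting argument, based on approximate steepest descent directions, then yields the theorem.

The closest later arguments known to us belong to the theory of proximal gradient methods. Bello Cruz and Nghia (2016, Theorem 4.2) treat convex objectives with a different line search, and use a monotonicity lemma to compare the accepted and rejected displacements in both directions. Kanzow and Mehlitz (2022, Proposition 3.5 and Remark 3.8) allow nonconvex problems. They apply the mean value theorem at the last rejected point, and read off a stationarity residual from the optimality condition for the new iterate. Both arguments run along (weakly) convergent subsequences and take the rejected step to be a fixed multiple, greater than one, of the accepted step. Hence neither covers the theorem of Calamai and Moré as it stands.

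We borrow these three devices, and observe that they can be combined before any limit is taken. The outcome is an inequality, valid for the general step rule, of the form

$$\|\nabla_\Omega f(x_{k+1})\|\le\Phi(\|x_{k+1}-x_k\|), \tag{1.3}$$

where $\Phi$ is explicit and $\Phi(r)\to0$ as $r\to0$ if $\nabla f$ is uniformly continuous. The remaining hypotheses give $x_{k+1}-x_k\to0$ in one line, and the theorem follows. With a linear $\Phi$, inequality (1.3) is the relative error condition of Attouch, Bolte and Svaiter (2013), which is familiar for Lipschitz gradients. Our contribution is the estimate without a Lipschitz assumption, and the short proof that results from it.

Section 2 bounds $\|x_{k+1}-x_k\|/\alpha_k$, and Section 3 completes the proof. Section 4, which is not needed for the main theorem, shows that the companion convergence results of Calamai and Moré follow from the same two lemmas. Section 5 lists the steps of the earlier proofs that have been eliminated.

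## 2. Convergence analysis

We write

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k .$$

The rule of Calamai and Moré involves constants $\gamma_1,\gamma_2>0$ and $\mu_1,\mu_2\in(0,1)$. It requires the decrease

$$f(x_{k+1})\le f(x_k)+\mu_1(g_k,s_k), \tag{2.1}$$

and the safeguard

$$\alpha_k\ge\gamma_1\quad\text{or}\quad\alpha_k\ge\gamma_2\beta_k>0. \tag{2.2}$$

In the second alternative $\beta_k$ must be a *rejected* step, meaning that $t_k=P(x_k-\beta_kg_k)-x_k$ satisfies

$$f(x_k+t_k)>f(x_k)+\mu_2(g_k,t_k). \tag{2.3}$$

Note that $\beta_k$ may lie on either side of $\alpha_k$.

We need one fact about projections. If $p$ is the point of a closed convex set $C$ nearest to $u$, then

$$(p-u,z-p)\ge0,\qquad z\in C, \tag{2.4}$$

because $\|p+\tau(z-p)-u\|^2$ attains its minimum over $\tau\in[0,1]$ at $\tau=0$. In particular, if $x\in\Omega$, $g\in R^n$, $\alpha>0$ and $s=P(x-\alpha g)-x$, then

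$$(g+s/\alpha,\ z-x-s)\ge0,\qquad z\in\Omega. \tag{2.5}$$

The choice $z=x$ gives an inequality used by Dunn (1981):

$$\|s\|^2/\alpha\le-(g,s). \tag{2.6}$$

We measure the variation of the gradient near $x_k$ by the nondecreasing function

$$\omega_k(r)=\sup\{\|\nabla f(z)-g_k\|: z\in\Omega,\ \|z-x_k\|\le r\}.$$

**Lemma 2.1.** *Let $x_{k+1}$ be given by* (1.2), *and set $c=1+1/\gamma_2$. If $\alpha_k\ge\gamma_2\beta_k>0$ and* (2.3) *holds, then*

$$\frac{\|s_k\|}{\alpha_k}\le\frac{c}{1-\mu_2}\,\omega_k(c\|s_k\|).$$

**Proof.** We omit the index $k$. Since (2.3) is strict, $t\ne0$. Inequality (2.6) for the step $\beta$, then (2.3), and then the mean value theorem on the segment from $x$ to $x+t$ give

$$(1-\mu_2)\frac{\|t\|^2}{\beta}\le-(1-\mu_2)(g,t)<f(x+t)-f(x)-(g,t)\le\omega(\|t\|)\,\|t\|. \tag{2.7}$$

Next apply (2.5) to the step $\alpha$ with $z=x+t$, and to the step $\beta$ with $z=x+s$. The sum of the two inequalities is $(s/\alpha-t/\beta,\ t-s)\ge0$. Since $\alpha+\beta\le c\alpha$, multiplying by $\alpha\beta$ yields

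$$\beta\|s\|^2+\alpha\|t\|^2\le(\alpha+\beta)(s,t)\le c\alpha\|s\|\,\|t\|. \tag{2.8}$$

Discarding the first term on the left gives $\|t\|\le c\|s\|$, and discarding the second gives $\|s\|/\alpha\le c\|t\|/\beta$. Therefore, by (2.7),

$$\frac{\|s\|}{\alpha}\le c\,\frac{\|t\|}{\beta}\le\frac{c}{1-\mu_2}\,\omega(\|t\|)\le\frac{c}{1-\mu_2}\,\omega(c\|s\|).\qquad\square$$

The first inequality in (2.8) is standard, and can be used to prove the monotonicity lemma of Gafni and Bertsekas; see Beck (2017, Theorem 10.9). Discarding a term instead costs only a constant, and makes it irrelevant which of $\alpha_k$ and $\beta_k$ is larger.

## 3. The projected gradient

For $y\in\Omega$, call $w$ a feasible direction if $y+\tau w\in\Omega$ for all small $\tau>0$. The closure of the set of these directions is the tangent cone $T(y)$, a closed convex set that contains $0$. The projected gradient $\nabla_\Omega f(y)$ is the point of $T(y)$ nearest to $-\nabla f(y)$.

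The next lemma is the usual residual bound for a proximal gradient step, written in terms of the tangent cone.

**Lemma 3.1.** *If $x_{k+1}$ is given by* (1.2), *then*

$$\|\nabla_\Omega f(x_{k+1})\|\le\frac{\|s_k\|}{\alpha_k}+\omega_k(\|s_k\|).$$

**Proof.** Let $v=\nabla_\Omega f(x_{k+1})$. By (2.5), the inequality $(g_k+s_k/\alpha_k,w)\ge0$ holds for every feasible direction $w$ at $x_{k+1}$, and so by continuity for $w=v$. Inequality (2.4) with $C=T(x_{k+1})$, $u=-g_{k+1}$ and $z=0$ reads $\|v\|^2\le-(g_{k+1},v)$. Adding the two, we obtain

$$\|v\|^2\le(s_k/\alpha_k+g_k-g_{k+1},\ v),$$

and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 3.2** (Calamai and Moré). *Suppose that $f$ is bounded below on $\Omega$ and that $\nabla f$ is uniformly continuous on $\Omega$. If the iteration* (1.2) *satisfies* (2.1), (2.2), *and $\alpha_k\le\gamma_3$ for all $k$ and some constant $\gamma_3$, then*

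$$\lim_{k\to\infty}\|\nabla_\Omega f(x_k)\|=0.$$

**Proof.** Condition (2.2) and the two lemmas give

$$\|\nabla_\Omega f(x_{k+1})\|\le\max\left\{\frac{\|s_k\|}{\gamma_1},\ \frac{c\,\omega_k(c\|s_k\|)}{1-\mu_2}\right\}+\omega_k(\|s_k\|), \tag{3.1}$$

while (2.1), (2.6) and $\alpha_k\le\gamma_3$ give

$$\frac{\mu_1}{\gamma_3}\|s_k\|^2\le f(x_k)-f(x_{k+1}). \tag{3.2}$$

Since $f$ is bounded below, (3.2) shows that $s_k\to0$. By uniform continuity, the right side of (3.1) then tends to zero. $\square$

The proof is quantitative. Let $\omega$ be the modulus of continuity of $\nabla f$ on $\Omega$. Since $\omega_k\le\omega$, inequality (3.1) gives (1.3) with

$$\Phi(r)=\max\left\{\frac r{\gamma_1},\ \frac{c\,\omega(cr)}{1-\mu_2}\right\}+\omega(r).$$

Summing (3.2) over $0\le k<N$ and selecting the shortest $s_k$, we find that under the hypotheses of Theorem 3.2

$$\min_{1\le k\le N}\|\nabla_\Omega f(x_k)\|\le\Phi\left(\sqrt{\frac{\gamma_3\,(f(x_0)-\inf_\Omega f)}{\mu_1N}}\right).$$

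## 4. Extensions

Each lemma involves only one iteration. They can therefore be applied when other descent steps are mixed in, and when uniform continuity is replaced by boundedness of a subsequence. The following statement contains Theorems 2.3, 2.4, 3.4 and 5.2 of Calamai and Moré (1987). Recall that $x^*\in\Omega$ is *stationary* for (1.1) if $(\nabla f(x^*),z-x^*)\ge0$ for all $z\in\Omega$.

**Theorem 4.1.** *Let $\{x_k\}$ be a sequence in $\Omega$ with $\{f(x_k)\}$ nonincreasing, and let $K$ be an infinite set of indices for which* (1.2), (2.1) *and* (2.2) *hold. Assume one of the following:*

(a) *$f$ is bounded below on $\Omega$ and $\nabla f$ is uniformly continuous on $\Omega$.*

(b) *$\{x_k:k\in K\}$ is bounded.*

*Then $\|s_k\|/\alpha_k\to0$ along $K$, and every limit point of $\{x_k:k\in K\}$ is stationary. If in addition $\{\alpha_k:k\in K\}$ is bounded, then $\nabla_\Omega f(x_{k+1})\to0$ along $K$.*

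**Proof.** In both cases $\{f(x_k)\}$ converges, and $\omega_k(r_k)\to0$ along $K$ whenever $r_k\to0$ along $K$. In case (b) this is because $f$ is bounded and $\nabla f$ is uniformly continuous on bounded subsets of $\Omega$. Thus $\delta_k=(f(x_k)-f(x_{k+1}))/\mu_1$ tends to zero, and (2.1) and (2.6) give

$$\|s_k\|^2/\alpha_k\le-(g_k,s_k)\le\delta_k,\qquad k\in K. \tag{4.1}$$

If $\alpha_k\ge\gamma_1$ then $\|s_k\|/\alpha_k\le\sqrt{\delta_k/\gamma_1}$. Otherwise $\|s_k\|\le\sqrt{\gamma_1\delta_k}$ and Lemma 2.1 applies. Hence, along $K$,

$$\frac{\|s_k\|}{\alpha_k}\le\max\left\{\sqrt{\delta_k/\gamma_1},\ \frac{c\,\omega_k(c\sqrt{\gamma_1\delta_k})}{1-\mu_2}\right\}\to0.$$

For $z\in\Omega$ and $k\in K$, inequalities (2.5) and (4.1) imply

$$(g_k,z-x_k)\ge-\delta_k-\frac{\|s_k\|}{\alpha_k}\,\|z-x_k\|,$$

so limit points are stationary. Finally, if the steps are bounded on $K$ then $s_k\to0$ along $K$, and Lemma 3.1 gives the last assertion. $\square$

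## 5. Concluding remarks

The whole proof of Theorem 3.2 comes from testing (2.5) at the current iterate, at the other trial point, and along feasible directions at the new iterate. Compared with the proof of Calamai and Moré, it omits both monotonicity properties of the projection path, the auxiliary step $\min(\alpha_k,\beta_k)$, the argument by contradiction, and the characterization of $\|\nabla_\Omega f\|$ as a steepest slope.

Compared with the arguments of Bello Cruz and Nghia and of Kanzow and Mehlitz, it omits the choice of a convergent subsequence, the division into cases according to whether the steps tend to zero, and the separate proof that the rejected points converge. Inequality (2.8) replaces all three, and this is why unbounded iterates and the general rule (2.2) cause no extra work. Those papers also treat nonsmooth terms, and Kanzow and Mehlitz admit nonconvex feasible sets. We make no claim about these settings; in particular, (2.8) relies on the convexity of $\Omega$.
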